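# Planning to the Compressed Information Horizon: A Complexity Dichotomy for BAMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-Adaptive Markov Decision Process (BAMDP) can be solved efficiently when the posteriors an agent may reach admit a small abstraction. We prove a converse for every finite prior and every family of transition probabilities. We define the *compressed information horizon* as the number of weighted observations needed to describe the posterior. If it equals $k$, a BAMDP of size $n$ can be solved near-optimally in time $n^{O(k)}$. Conversely, the same prior and the same uncertain transition probabilities can always be rearranged to encode arbitrary satisfiability games on about $\sqrt k$ variables. If nonzero transition probabilities are bounded below, this improves to about $k$ variables. Under the non-uniform exponential time hypothesis, a class of BAMDPs closed under such rearrangement therefore admits quasi-polynomial-time planning if and only if it admits epistemic state abstractions of quasi-polynomial size.

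## 1 Introduction

Bayes-optimal exploration is intractable in the worst case, which says little about the particular uncertainty a given agent faces. Arumugam and Singh (2022) ask what makes one BAMDP harder than another and propose two answers. The first is the *information horizon* $\mathcal I$, the number of steps after which every policy has identified the environment. The second is the size of an *epistemic state abstraction*, a finite set that approximates the agent's posteriors.

Both give only sufficient conditions for tractability. The information horizon is infinite as soon as two hypotheses have transitions with the same supports, and a cover of the simplex is exponentially large in the number of hypotheses. Known hardness results do not close this gap, because each constructs its own hypotheses. It has remained possible that some kinds of uncertainty have no small abstraction and yet yield to a cleverer planner.

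We rule this out at the level of quasi-polynomial time. Call a BAMDP a *rewiring* of $\mathcal M$ if it has the same prior and uses only the uncertain transition probabilities of $\mathcal M$ and their complements. Its states, known transitions, rewards and horizon are arbitrary. We define the compressed information horizon $\mathcal I_{\rm c}$, which counts the observations an agent must *retain*. If $\mathcal M$ has size $n$ and $\mathcal I_{\rm c}=k$, then $\mathcal M$ can be solved in time
$$\exp\big(O(k\log n)\big).$$
Under the non-uniform exponential time hypothesis, solving its polynomial-size rewirings requires time
$$\exp\big(\max\{\mu k,\sqrt k\}/\operatorname{polylog} n\big),$$
where $\mu$ is the smallest nonzero uncertain transition probability. The lower bound holds for **every** $\mathcal M$, even for planners that may preprocess its prior and likelihoods without limit. For constant $\mu$, the two exponents agree up to polylogarithmic factors.

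The argument rests on an unconditional structure theorem: only two configurations can prevent a posterior from being compressed. Either one lets a small MDP use the agent's posterior as memory. The MDP writes bits by generating observations, and reads them back by paying the agent for honest reports.

## 2 Problem Formulation

### 2.1 Bayes-Adaptive Markov Decision Processes

A BAMDP $\mathcal M$ (Duff, 2002) has finite state and action sets $\mathcal S$ and $\mathcal A$, a known reward $\mathcal R:\mathcal S\times\mathcal A\to[0,1]$, a known initial state distribution and a horizon $H$. Its transition function $\mathcal T_\theta$ depends on a hidden parameter $\theta\in\Theta$, drawn once from a prior $p$. We keep the finiteness assumption of Arumugam and Singh (2022).

**Assumption 1.** The set $\Theta$ is finite, and all probabilities and rewards are explicitly listed rational numbers.

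Policies may be randomized and history-dependent. We write $p_h$ for the posterior, or epistemic state, at timestep $h$, and $V^\star(\mathcal M)$ for the Bayes-optimal expected return.

Every instance comes with a *size* $n$, which is an upper bound on its horizon and on its description length in bits. We assume that $n$ exceeds a large absolute constant. The *planning problem* is to estimate $V^\star(\mathcal M)$ within $1/n$. Accuracy $\varepsilon$ is requested by choosing $n\ge1/\varepsilon$.

A finite set $\mathcal C\subset\Delta(\Theta)$ *covers* $\mathcal M$ if, for every policy and every $h\le H$,
$$\mathbb E\Big[\min_{q\in\mathcal C}\|p_h-q\|_{\rm TV}\Big]\le n^{-4}.$$
Projection onto $\mathcal C$ is then an epistemic state abstraction that is accurate on the posteriors that occur. Let $\mathcal N(\mathcal M)$ be the smallest size of a cover.

### 2.2 Coins and Rewirings

The *coins* of $\mathcal M$ are the nonconstant functions $f(\theta)=\mathcal T_\theta(s'\mid s,a)$ together with their complements $\bar f=1-f$. We denote this set by $\mathcal F$, and the smallest nonzero value of a coin by $\mu$ (with $\mu=1$ if there are no coins). To *toss* $f$ is to move to one of two distinct states, heads or tails, with probabilities $f(\theta)$ and $\bar f(\theta)$.

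A *rewiring* of $\mathcal M$ is a BAMDP of any size with the same $\Theta$ and $p$, all of whose coins lie in $\mathcal F$. A class of BAMDPs specified only by which priors and coins it may use is closed under rewiring.

The *record* of a history is the list $f_1,\dots,f_T$ of coins belonging to its observed transitions. By Bayes' rule, $p_h(\theta)\propto p(\theta)\prod_t f_t(\theta)$.

## 3 Related Work

The closest positive result is due to Hsu et al. (2007), who show that approximate planning in a partially observable MDP (POMDP) takes time polynomial in the covering number of the reachable beliefs. Zhang et al. (2012) give empirical evidence that this number tracks difficulty. Lee et al. (2018) and Arumugam and Singh (2022) use covers in BAMDPs. Our planner is point-based value iteration (Pineau et al., 2003), analyzed along the lines of Hsu et al. Our contribution is the explicit cover and the converse.

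Planning with finitely many hypotheses is PSPACE-hard (Chadès et al., 2012; Steimle et al., 2021), and Bordais and Raskin (2026) give space-bounded approximation algorithms for infinite-horizon objectives. Quasi-polynomial planners are known for separated hypotheses (Chen et al., 2024), observable POMDPs (Golowich et al., 2022) and decodable POMDPs (Dobson et al., 2026). Chen et al. and Golowich et al. also prove conditional lower bounds, using specially constructed models. To our knowledge, no earlier lower bound applies to an arbitrary given prior and family of likelihoods. The model for such a statement is the necessity of small treewidth for inference and constraint satisfaction (Chandrasekaran et al., 2008; Marx, 2010).

We borrow several ideas. Our sketches resemble Bayesian coresets (Huggins et al., 2016), and we build them with sensitivity sampling (Langberg and Schulman, 2010) and a sampling argument in the style of Clarkson (1995). Our first obstruction is a noisy form of the star number of Hanneke and Yang (2015). Our payment rule uses the variational formula for relative entropy (Nguyen et al., 2010) and the additivity of log-likelihood-ratio information costs (Pomatto et al., 2023). Verification by scoring rules appears in the rational proofs of Azar and Micali (2012).

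## 4 A Complexity Measure for BAMDP Planning

This section defines the measure and shows that it bounds planning time from above. Pseudocode is in Appendix A, and all proofs are in Appendix B.

### 4.1 Compressed Information Horizon

For distributions $P,Q$ on a finite set, let
$$g(P,Q)=\frac14\sum_o\frac{(P(o)-Q(o))^2}{P(o)+Q(o)},$$
with $0/0=0$. This is a rational substitute for squared Hellinger distance. For numbers $x,y\in[0,1]$, $g(x,y)$ refers to the corresponding Bernoulli distributions.

Put $\Theta_+=\{\theta:p(\theta)\ge n^{-6}\}$ and $L=\lceil80\ln n\rceil$. Given a *center* $\theta_0\in\Theta_+$ and a coin with $f(\theta_0)>0$, define
$$b(f,\theta)=\min\Big\{1,\ \frac{g(f(\theta_0),f(\theta))}{f(\theta_0)}\Big\}.$$
Roughly, this is the evidence against $\theta$ gathered by tossing $f$ until it shows heads.

A *sketch of length $k$* consists of a center and at most $k$ triples $(f_i,w_i,z_i)$. Here $f_i\in\mathcal F$ satisfies $f_i(\theta_0)>0$, the weight $w_i$ lies in $\{0,\dots,n\}$, and the exponent $z_i$ is a multiple of $n^{-10}$ with $|z_i|\le n^{10}$. The sketch represents the belief
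$$q(\theta)\ \propto\ p(\theta)\,\mathbf 1[\theta\in U]\prod_i f_i(\theta)^{z_i},\qquad U=\Big\{\theta\in\Theta_+:\sum_i w_i\,b(f_i,\theta)\le2L\Big\}.$$
We set $0^0=1$ and $0^z=0$ for $z\neq0$. The center always has positive mass. The weights determine which hypotheses remain plausible, and the exponents determine their relative odds.

The *compressed information horizon* $\mathcal I_{\rm c}(\mathcal M)$ is the least $k\ge1$ for which the sketches of length $k$ cover $\mathcal M$. It is always finite, and it accounts for several familiar sources of tractability.

**Proposition 1.** *We have $\mathcal I_{\rm c}\le\min\{H,\ \mathcal I,\ |\Theta|+1,\ |\mathcal F|+1\}$. If the next-state distributions of any two hypotheses are $\delta$ apart in total variation at every state-action pair, then $\mathcal I_{\rm c}=O(\delta^{-2}\log n)$.*

### 4.2 Sketched Value Iteration

**Proposition 2.** *Given a cover $\mathcal C$, Algorithm 1 computes a $1/n$-optimal policy and its value in time $\operatorname{poly}(n,|\mathcal C|)$. Moreover, $\mathcal N(\mathcal M)\le n^{O(\mathcal I_{\rm c})}$, and given any $k\ge\mathcal I_{\rm c}$, planning takes time $n^{O(k)}$.*

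The algorithm returns a policy and its exact value for every input set. One may therefore try $k=1,2,\dots$ and keep the best policy found. That policy is near-optimal after $n^{O(\mathcal I_{\rm c})}$ time, even when $\mathcal I_{\rm c}$ is unknown.

## 5 The Necessity of Epistemic State Abstraction

### 5.1 Two Obstructions to Compression

Fix an integer $d\in[1,n]$ and a rational $\gamma\in[1/n,1]$. In the first obstruction, many hypotheses can be eliminated independently of one another.

A *$(d,\gamma)$-star* consists of hypotheses $\theta_0,\theta_1,\dots,\theta_{2d}\in\Theta_+$, coins $f_1,\dots,f_{2d}$ and positive integers $m_j\le n^{10}$ such that, for every $j$,
$$m_j\,g\big(f_j(\theta_0),f_j(\theta_j)\big)\ge\frac4\gamma,\qquad \sum_{i\ne j}m_i\,g\big(f_i(\theta_0),f_i(\theta_j)\big)\le\frac{\gamma^2}{144}.$$

In the second obstruction, the odds among surviving hypotheses can move in many independent directions. Given $\theta_0\in U\subseteq\Theta_+$, call a coin *mild* if $f(\theta_0)>0$ and $f(\theta)/f(\theta_0)\in[1/2,2]$ for all $\theta\in U$. For a mild coin, define $\ell_f\in\mathbb R^U$ by $\ell_f(\theta)=\ln(f(\theta)/f(\theta_0))$. Let $\nu(f)=0$ if $\bar f$ is mild, and $\nu(f)=\bar f(\theta_0)$ otherwise.

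A *$(d,\gamma)$-tape* consists of $\theta_0$, $U$, mild coins $f_1,\dots,f_d$ and vectors $u_1,\dots,u_d\in\mathbb R^U$ such that, for all $j$ and all $\theta\in U$:

- **(T1)** $f_j(\theta_0)\ge n^{-7}$ and $\nu(f_j)\le\gamma/(16d)$.
- **(T2)** $b(f_j,\theta)\le1/50$ and $\sum_i b(f_i,\theta)\le4L$.
- **(T3)** $\langle u_j,\ell_{f_j}\rangle=1$, $\ \|u_j\|_1\le n^7$, and $\sum_{i\ne j}\sum_{\text{mild }f\in\{f_i,\bar f_i\}}|\langle u_j,\ell_f\rangle|\le n^{-9}$.

There are no other obstructions.

**Proposition 3.** *If $\mathcal M$ has neither a $(d,\gamma)$-star nor a $(d,\gamma)$-tape, then*
$$\mathcal I_{\rm c}(\mathcal M)=O\big(\gamma^{-4}\,d\,\min\{d,1/\mu\}\,\log^2n\big).$$

### 5.2 Computing with the Epistemic State

A *stochastic formula* (Papadimitriou, 1985) is a 3-CNF formula whose variables are assigned in order. Each variable is set either by a fair coin or by a player who sees the earlier values. The formula is *winnable* if some strategy always satisfies every clause. It is *$\gamma$-losing* if every strategy violates at least a $\gamma$ fraction of the clauses in expectation.

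**Proposition 4.** *There is an absolute constant $C$ with the following property. If $\mathcal M$ has a $(d,\gamma)$-star or a $(d,\gamma)$-tape, then a circuit of size $n^{O(1)}$ maps each stochastic formula with at most $d$ variables and $n$ clauses to a number $v$ and a rewiring $\mathcal M'$ of size $n^C$ such that*

- *$V^\star(\mathcal M')>v+n^{-C}$ if the formula is winnable;*
- *$V^\star(\mathcal M')<v-n^{-C}$ if the formula is $\gamma$-losing.*

*Every transition of $\mathcal M'$ is either independent of $\theta$ or a single toss.*

The rewiring has too few states to remember an assignment, so it stores the assignment in the posterior. The difficulty is that it cannot observe the posterior. An ordinary proper scoring rule would elicit it, but would also reward the agent for being well informed. That incentive could overwhelm the incentive to satisfy the formula.

For tapes, we use a rule under which information has no net value. If $X\in\mathbb R^U$ is the vector of log-likelihood ratios against $\theta_0$ and the agent reports $\xi$, its effective payment is
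$$\sum_{\theta\in U}\Big(X(\theta)+1-\xi(\theta)-e^{X(\theta)-\xi(\theta)}\Big).$$
Whatever $X$ is, this is zero for an honest report and negative otherwise. The exponential term arises from a change of measure, so the MDP needs to track only the single number $\sum_\theta X(\theta)$.

### 5.3 The Dichotomy

Propositions 3 and 4 are unconditional. To obtain time bounds, we use the non-uniform, almost-everywhere form of the exponential time hypothesis (Impagliazzo et al., 2001).

**Assumption 2.** There is $c_0>0$ such that, for all large $m$, every circuit deciding satisfiability of 3-CNF formulas with at most $m$ clauses has size at least $2^{c_0m}$.

**Theorem 1.** *Under Assumption 2, there are absolute constants $C,C'$ such that the following holds for every BAMDP $\mathcal M$ of size $n$, with $k=\mathcal I_{\rm c}(\mathcal M)$. Any circuit that solves the planning problem for all rewirings of $\mathcal M$ of size $n^C$ has size at least*
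$$\exp\big(\max\{\mu k,\sqrt k\}/\log^{C'}n\big).$$

**Theorem 2.** *Let $\mathfrak M$ be any class of BAMDPs closed under rewiring. Under Assumption 2, the following are equivalent:*

1. *Planning on $\mathfrak M$ takes time $\exp(\log^{O(1)}n)$.*
2. *$\mathcal N(\mathcal M)\le\exp(\log^{O(1)}n)$ throughout $\mathfrak M$.*
3. *$\mathcal I_{\rm c}(\mathcal M)\le\log^{O(1)}n$ throughout $\mathfrak M$.*

*Unconditionally, if $\mathfrak M$ contains for every large $k$ an instance of size $k^{O(1)}$ with $\mathcal I_{\rm c}\ge k$, then planning on $\mathfrak M$ is PSPACE-hard under non-uniform polynomial-time reductions.*

Appendix C applies these results to an unknown threshold on a line. Planning there is quasi-polynomial with strong signals and PSPACE-hard with weak ones, although the information horizon is infinite in both cases.

## 6 Discussion & Conclusion

Epistemic state abstraction was proposed as one way to make Bayes-optimal planning tractable. Under Assumption 2, it succeeds in quasi-polynomial time on every class closed under rewiring where any method does. This includes methods tailored to a prior in advance, such as a meta-trained planner that must then solve new tasks. One explicit family of abstractions suffices for all such classes.

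The results have limits. The lower bounds concern the hardest rewiring, so an individual task can still be easy because of its rewards or wiring. They concern inverse-polynomial accuracy, or equivalently constant additive error when the final reward is collected for polynomially many steps. They do not address error proportional to $H$, and they do not separate polynomial from quasi-polynomial time. We also leave open whether the square root in Theorem 1 is needed when $\mu$ is tiny, and whether the dichotomy extends beyond Assumption 1.

## References

- D. Arumugam and S. Singh. Planning to the information horizon of BAMDPs via epistemic state abstraction. *NeurIPS*, 2022.
- P. Azar and S. Micali. Rational proofs. *STOC*, 2012.
- B. Bordais and J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938, 2026.
- I. Chadès, J. Carwardine, T. Martin, S. Nicol, R. Sabbadin and O. Buffet. MOMDPs: a solution for modelling adaptive management problems. *AAAI*, 2012.
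- V. Chandrasekaran, N. Srebro and P. Harsha. Complexity of inference in graphical models. *UAI*, 2008.
- F. Chen, C. Daskalakis, N. Golowich and A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. *COLT*, 2024.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.
- O. Dobson, V. Jog and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.
- M. Duff. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, 2002.
- N. Golowich, A. Moitra and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- D. Hsu, W. S. Lee and N. Rong. What makes some POMDP problems easy to approximate? *NeurIPS*, 2007.
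- J. Huggins, T. Campbell and T. Broderick. Coresets for scalable Bayesian logistic regression. *NeurIPS*, 2016.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- M. Langberg and L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
- G. Lee, S. Choudhury, B. Hou and S. Srinivasa. Bayes-CPACE: PAC optimal exploration in continuous space Bayes-adaptive Markov decision processes. arXiv:1810.03048, 2018.
- D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.
- X. Nguyen, M. Wainwright and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 2010.
- C. Papadimitriou. Games against nature. *JCSS*, 1985.
- J. Pineau, G. Gordon and S. Thrun. Point-based value iteration: an anytime algorithm for POMDPs. *IJCAI*, 2003.
- L. Pomatto, P. Strack and O. Tamuz. The cost of information: the case of constant marginal costs. *American Economic Review*, 2023.
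- A. Shamir. IP = PSPACE. *JACM*, 1992.
- L. Steimle, D. Kaufman and B. Denton. Multi-model Markov decision processes. *IISE Transactions*, 2021.
- Z. Zhang, M. Littman and X. Chen. Covering number as a complexity measure for POMDP planning and learning. *AAAI*, 2012.

## Appendix A: Algorithms

**Algorithm 1: Sketched Value Iteration**

*Input:* $\mathcal M$ and a finite set $\mathcal C$ of beliefs, such as those represented by sketches of length $k$.

1. Replace each member of $\mathcal C$ by a rational belief with $O(\log n)$-bit entries, within total variation $n^{-4}$ of it.
2. Set $\Gamma_{H+1}(s)=\{0\}\subset\mathbb R^\Theta$ for all $s$.
3. For $h=H,\dots,1$, each $s\in\mathcal S$ and each $q\in\mathcal C$, add to $\Gamma_h(s)$ a vector maximizing $\langle\alpha,q\rangle$ among the *backups*
$$\alpha(\theta)=\mathcal R(s,a)+\sum_{s'}\mathcal T_\theta(s'\mid s,a)\,\alpha_{s'}(\theta),\qquad a\in\mathcal A,\quad \alpha_{s'}\in\Gamma_{h+1}(s').$$
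For fixed $a$, each $\alpha_{s'}$ is optimized separately. Store $a$ and pointers to the chosen $\alpha_{s'}$.
4. From the initial state $s_1$, select $\alpha\in\Gamma_1(s_1)$ maximizing $\langle\alpha,p\rangle$, and follow its stored actions and pointers.

## Appendix B: Proofs

We use the following elementary facts. The quantity $g$ lies in $[0,1/2]$ and does not increase when outcomes are merged. The affinity $\operatorname{aff}(P,Q)=\sum_o\sqrt{P(o)Q(o)}$ is multiplicative over product distributions and satisfies
$$1-2g\le\operatorname{aff}\le1-g,\qquad 1-\operatorname{aff}\le\|P-Q\|_{\rm TV}\le\sqrt{1-\operatorname{aff}^2}.\tag{1}$$
Since $(1-r)^2/(1+r)\ge1/6$ for nonnegative $r\notin[1/2,2]$,
$$x>0,\quad y/x\notin[1/2,2]\quad\Longrightarrow\quad g(x,y)\ge x/24.\tag{2}$$
Finally, under every policy,
$$\mathbb E[p_h(\Theta\setminus\Theta_+)]=p(\Theta\setminus\Theta_+)\le n^{-5}.\tag{3}$$

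### B.1 Proof of Proposition 1

Take any center in $\Theta_+$ with positive posterior mass, and store the whole record with $w_i=0$ and $z_i=1$. This represents $p_h$ conditioned on $\Theta_+$, so the error is at most $p_h(\Theta\setminus\Theta_+)$. If no such center exists, the same bound holds for every sketch. By (3), $\mathcal I_{\rm c}\le H$. The posterior is constant from timestep $\mathcal I$ onward, which gives the bound $\mathcal I$. Merging repeated coins gives the bound in terms of $|\mathcal F|$.

Let $\Theta'$ be the set of hypotheses with positive likelihood. Store at most $|\Theta\setminus\Theta'|$ observations, with exponent 1, that eliminate the others. On $\Theta'$, the remaining vectors $\ln f_t$ have entries of magnitude at most $n$. By Carathéodory's theorem, their sum is a nonnegative combination of at most $|\Theta'|+1$ of them, with total weight at most $n$. Rounding these exponents changes each log-likelihood by $O(n^{-8})$. Hence $\mathcal I_{\rm c}\le|\Theta|+1$.

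Under separation, (1) bounds each one-step affinity by $e^{-\delta^2/2}$. Let $\theta^\star$ be the true parameter. From $p_h(\theta)\le\sqrt{p_h(\theta)/p_h(\theta^\star)}$ we obtain
$$\mathbb E[1-p_h(\theta^\star)]\le\sum_{\theta\ne\theta'}\sqrt{p(\theta)p(\theta')}\,e^{-(h-1)\delta^2/2}\le n\,e^{-(h-1)\delta^2/2}.$$
This is at most $n^{-5}$ for all $h\ge h_0$, where $h_0=O(\delta^{-2}\log n)$. The sketch of $p_{h_0}$ is therefore within $3n^{-5}$ of every later posterior in expectation. ∎

### B.2 Proof of Proposition 2

Each vector in Algorithm 1 lists the values of an actual policy under the different hypotheses. It lies in $[0,H]^\Theta$ and has polynomial bit length. Let $\widehat V_h(s,q)$ be the maximum of $\langle\alpha,q\rangle$ over $\Gamma_h(s)$, and let $\widetilde V_h(s,q)$ be the maximum over all backups. Both functions are $H$-Lipschitz in total variation, and they agree on the rounded set $\mathcal C$. Thus
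$$\widetilde V_h(s,q)-\widehat V_h(s,q)\le2H\min_{q'\in\mathcal C}\|q-q'\|_{\rm TV}.$$
Under a Bayes-optimal action,
$$(V_h^\star-\widetilde V_h)(s_h,p_h)\le\mathbb E\big[(V^\star_{h+1}-\widehat V_{h+1})(s_{h+1},p_{h+1})\mid s_h,p_h\big].$$
Summing along the Bayes-optimal trajectory bounds the loss by $2H^2\cdot2n^{-4}\le1/n$. There are $n^{O(k)}$ sketches of length $k$, and each represented belief can be approximated in polynomial time. The remaining claims follow. ∎

### B.3 Proof of Proposition 3

Fix a policy and a timestep $h$. Condition on the true parameter being $\theta_0\in\Theta_+$, and use it as the center. For the record $f_1,\dots,f_T$, write
$$\rho_t=f_t(\theta_0),\qquad b_t(\theta)=b(f_t,\theta),\qquad B(\theta)=\sum_t b_t(\theta).$$

**Step 1: typical records.** We claim that, with probability at least $1-3n^{-5}$,
$$\rho_t\ge n^{-7}\ \text{ for all }t,\qquad p_h(\{\theta:B(\theta)>L\})\le n^{-6}.\tag{4}$$
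The first condition fails with probability at most $H|\mathcal S|n^{-7}\le n^{-5}$.

Fix $\theta$, and let $P,Q$ be the next-state distributions under $\theta_0,\theta$ at some timestep. The conditional mean of the increment of $B(\theta)$ is at most $\sum_{s'}g(P(s'),Q(s'))$. A term with $P(s')+Q(s')\le1$ is at most $\frac12(P(s')-Q(s'))^2/(P(s')+Q(s'))$. There is at most one other term, and merging outcomes bounds it by $g(P,Q)$. So the conditional mean is at most $3g(P,Q)$.

Let $G(\theta)$ be the sum of $g(P,Q)$ along the history, and let $\mathrm{LR}(\theta)$ be the likelihood ratio against $\theta_0$. By (1), and because $e^y\le1+2y$ on $[0,1]$, both $\sqrt{\mathrm{LR}}\,e^{G}$ and $e^{B-6G}$ are supermartingales starting at 1. With probability at least $1-2n^{-5}$, both are at most $n^6$ for all $\theta$. In that case $B(\theta)>L$ implies $G(\theta)>12\ln n$, and hence $\mathrm{LR}(\theta)\le n^{-12}$. Since $p_h(\theta)\le n^6p(\theta)\mathrm{LR}(\theta)$, claim (4) follows.

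For the remaining steps, fix a record satisfying (4).

**Step 2: without a star, total sensitivity is small.** Define
$$\sigma_t=\max_{\theta\in\Theta_+}\frac{b_t(\theta)}{\max\{L,B(\theta)\}},\qquad\Sigma=\sum_t\sigma_t,$$
and let $\theta_t$ attain the maximum. We show that
$$\Sigma=O(\gamma^{-3}d\log n).\tag{5}$$

Discard the indices with $\sigma_t<1/n$, and group the rest dyadically. This gives a number $R\ge1$ and a set $D$ of indices such that $R\le\max\{L,B(\theta_t)\}<2R$ for $t\in D$, and
$$\sum_{t\in D}\sigma_t\ge\frac{\Sigma-1}{1+\log_2n}.$$
Put $\eta=\gamma^2/144$. For $t\in D$, set
$$m_t=\Big\lceil\frac4{\gamma\rho_tb_t(\theta_t)}\Big\rceil\le n^{10},\qquad a_t=m_t\rho_t\in\Big[\frac4{\gamma b_t(\theta_t)},\ \frac8{\gamma b_t(\theta_t)}\Big].$$
Select each $t\in D$ independently with probability $\eta/(4Ra_t)$. Call a selected $t$ *good* if
$$\sum_{\text{selected }i\ne t}a_ib_i(\theta_t)\le\eta.$$
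This sum is independent of whether $t$ is selected, and its mean is at most $\eta B(\theta_t)/(4R)\le\eta/2$. By Markov's inequality, the expected number of good indices is at least
$$\sum_{t\in D}\frac\eta{8Ra_t}\ge\frac{\eta\gamma}{64}\sum_{t\in D}\sigma_t.$$

Any $2d$ good indices form a star. Indeed, $m_tg(f_t(\theta_0),f_t(\theta_t))\ge a_tb_t(\theta_t)\ge4/\gamma$. For distinct good indices $i$ and $t$, the inequality $a_i\ge4$ forces $b_i(\theta_t)<1$, so $a_ib_i(\theta_t)=m_ig(f_i(\theta_0),f_i(\theta_t))$. The expected number of good indices is therefore less than $2d$, which proves (5).

**Step 3: describing the plausible hypotheses.** Let $w_t$ be $\lfloor1/(20\sigma_t\ln n)\rfloor$ clipped to $[1,n]$. Sample each index independently with probability $1/w_t$, and put $\widehat B=\sum_{\text{sampled }t}w_tb_t$. The expected sample size is at most $1+40\Sigma\ln n$.

Fix $\theta\in\Theta_+$ and write $R_\theta=\max\{L,B(\theta)\}$. Terms with $w_t=1$ are deterministic. The other terms are at most $R_\theta/(20\ln n)$, and their total variance is at most $R_\theta^2/(20\ln n)$. By Bernstein's inequality, $|\widehat B(\theta)-B(\theta)|\le R_\theta/2$ with probability at least $1-2n^{-2}$.

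Some sample of size at most $2+80\Sigma\ln n$ therefore satisfies this for all $\theta\in\Theta_+$. For that sample, the set $U=\{\theta\in\Theta_+:\widehat B(\theta)\le2L\}$ satisfies
$$\{\theta\in\Theta_+:B(\theta)\le L\}\subseteq U\subseteq\{\theta:B(\theta)\le4L\}.\tag{6}$$
Writing $b_t^*=\max_{\theta\in U}b_t(\theta)$, we conclude that
$$\sum_tb_t^*\le4L\Sigma.\tag{7}$$

**Step 4: few observations are heavy.** Put $\tau=\gamma/(16d)$. Call $t$ *light* if $b_t^*\le1/50$ and $\nu(f_t)\le\tau$, and *heavy* otherwise.

Suppose that $b_t^*\le1/50$. Then $g(f_t(\theta_0),f_t(\theta))\le\rho_tb_t^*$ on $U$, so $f_t$ is mild by (2). Applying (2) to $\bar f_t$ gives $\nu(f_t)\le24b_t^*$. If such a $t$ is heavy, then $\nu(f_t)\ge\max\{\tau,\mu\}$.

Every heavy index thus has $b_t^*\ge\max\{\tau,\mu\}/50$. By (5) and (7), the number of heavy indices is at most
$$200L\Sigma\min\{1/\tau,1/\mu\}=O\big(\gamma^{-4}d\min\{d,1/\mu\}\log^2n\big).\tag{8}$$

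**Step 5: without a tape, few light observations span the rest.** Say that a set $I$ of light indices *spans* a light index $t$ if $\ell_{f_t}$ is within $n^{-7}$, in supremum norm, of a vector
$$\sum_{i\in I}\ \sum_{\text{mild }f\in\{f_i,\bar f_i\}}z_{i,f}\,\ell_f,\qquad|z_{i,f}|\le n^9.$$
If $I$ does not span $t$, the separating hyperplane theorem gives a vector $u$ with
$$1=\langle u,\ell_{f_t}\rangle>n^9\sum_{i\in I}\ \sum_{\text{mild }f\in\{f_i,\bar f_i\}}|\langle u,\ell_f\rangle|+n^{-7}\|u\|_1.$$
Consequently, $d$ light indices, none spanned by the others, would satisfy (T3). They would also satisfy (T1) and (T2), by lightness, (4) and (6). Since there is no tape, more than half of any $2d$ light indices are spanned by the other $2d-1$.

Let $E$ be a set of at least $2d$ light indices. Average over a random $2d$-subset of $E$ and a random member of that subset. This shows that some $I\subset E$ of size $2d-1$ spans at least half of $E\setminus I$. Keep $I$, remove it and the indices it spans from $E$, and repeat. When fewer than $2d$ indices remain, keep them all.

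Starting from all light indices, this keeps $O(d\log n)$ indices that together span every light index. Add the representations, and round the coefficients to multiples of $n^{-10}$. The coefficients have magnitude at most $n^{10}$, and the result is within $2n^{-6}$ of $\sum_{\text{light }t}\ell_{f_t}$.

**Step 6: the sketch.** Use the following triples:

- $(f_t,w_t,0)$ for the sample from Step 3;
- $(f_t,0,1)$ for the heavy indices;
- $(f,0,z)$ for the rounded coefficients from Step 5.

The length is of the order in (8). On $U$, the unnormalized sketch agrees with a multiple of $p_h$ up to factors $e^{\pm2n^{-6}}$. By (4) and (6), its distance from $p_h$ is at most $p_h(\Theta\setminus\Theta_+)+6n^{-6}$.

The true parameter lies outside $\Theta_+$, or (4) fails, with total probability at most $4n^{-5}$. By (3), the expected distance to the nearest sketch is at most $5n^{-5}+6n^{-6}\le n^{-4}$. ∎

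### B.4 Proof of Proposition 4

We first allow payoffs that depend on the hypothesis. A *scored process* is a finite-horizon controlled process whose transitions are either independent of $\theta$ or tosses of coins in $\mathcal F$. It has an unobserved rational payoff $r_\vartheta(s,a)$ for each $\vartheta\in\Theta_+$, and its objective is
$$W^\pi=\sum_{\vartheta\in\Theta_+}\mathbb E^\pi_\vartheta\Big[\sum_hr_\vartheta(s_h,a_h)\Big],\qquad W^\star=\max_\pi W^\pi.$$
Runs that finish early idle with zero payoff.

**Lemma 1 (removing hidden payoffs).** *Fix an integer $c\ge2$. Suppose a scored process has description length, horizon and payoff magnitudes at most $n^c$. In polynomial time one can construct a rewiring $\mathcal M'$ and a number $\lambda\ge n^{-O(c)}$ with*
$$\big|V^\star(\mathcal M')-\tfrac12-\lambda W^\star\big|\le\lambda n^{-c}.$$

*Proof.* Let $H'$ be the horizon of the process. Simulate it, but after the action at step $h$ is chosen, stop with probability $1/(H'-h+1)$. Use a separate timestep for this randomization. The stopping step is uniform on $\{1,\dots,H'\}$.

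On stopping, remember the current pair $(s,a)$ and draw $\vartheta$ uniformly from $\Theta_+$. With $\zeta=n^{-5c}$, toss every coin $f\in\mathcal F$ exactly $\zeta^{-3}$ times. Accept if each empirical frequency is within $\zeta$ of $f(\vartheta)$. Testing the coins in turn takes polynomially many states, and the agent has no further decisions.

Let $A_\vartheta(\theta)$ be the acceptance probability under $\theta$. By Hoeffding's inequality, $A_\vartheta(\vartheta)\ge1/2$. Likewise $A_\vartheta(\theta)\le e^{-2/\zeta}$ whenever $|f(\theta)-f(\vartheta)|>2\zeta$ for some coin $f$. The number
$$q_\vartheta=\sum_\theta p(\theta)A_\vartheta(\theta)\ge n^{-6}/2$$
can be computed exactly from binomial sums. Pay the single known reward
$$\frac12+\mathbf 1[\text{accept}]\,\frac{r_\vartheta(s,a)}{4n^{c+6}q_\vartheta}\in[0,1].$$
With $\lambda=1/(4n^{c+6}H'|\Theta_+|)$, the value of a policy $\pi$ is
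$$\frac12+\lambda\sum_\vartheta\sum_\theta\frac{p(\theta)A_\vartheta(\theta)}{q_\vartheta}\,\mathbb E^\pi_\theta\Big[\sum_hr_\vartheta(s_h,a_h)\Big].$$
The inner sum is an average over $\theta$. All but $2n^6e^{-2/\zeta}$ of its weight lies on hypotheses whose coins are all within $2\zeta$ of those of $\vartheta$. For these, the trajectory laws of the scored process differ by at most $2\zeta H'$ in total variation. The double sum is therefore within
$$n\cdot2n^{2c}\big(2\zeta n^c+2n^6e^{-2/\zeta}\big)\le n^{-c}$$
of $W^\pi$. ∎

By Lemma 1, it suffices to build polynomially bounded scored processes whose values in the two cases are separated by known thresholds with an inverse-polynomial gap. Add unused variables so that there are exactly $d$.

**The case of a star.** Index the literals by $1,\dots,2d$. The process assigns the variables in order, by an action or a fair random transition as the formula prescribes. When literal $j$ becomes true, the process tosses $f_j$ exactly $m_j$ times. The state remembers only the current position in this procedure and the last outcome.

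The process then draws a uniform clause. The agent names a literal $j$ in it and answers either "$\theta_0$" or "$\theta_j$". The answer "$\theta_0$" has payoff $r_{\theta_j}=-1$, and the answer "$\theta_j$" has payoff $r_{\theta_0}=-1$. All other payoffs are zero. Hence $-W^\pi$ is the average over clauses of
$$\sum_{j\text{ in the clause}}\Big(\mathbb P_{\theta_0}(\text{names }j,\text{ answers }\theta_j)+\mathbb P_{\theta_j}(\text{names }j,\text{ answers }\theta_0)\Big),\tag{9}$$
where the probabilities are conditional on the clause.

Suppose the formula is winnable. The agent follows a winning strategy and names a true literal $j$, ignoring the tosses for both purposes. It then answers by the likelihood-ratio test on the $m_j$ tosses for that literal. By (1), the two error probabilities sum to at most $e^{-4/\gamma}\le\gamma/4$. Thus $W^\star\ge-\gamma/4$.

Suppose the formula is $\gamma$-losing. Sample all $2d$ blocks of tosses in advance, and let $F_j$ be the event that literal $j$ is false and is named. Block $j$ is read only after literal $j$ has become true. So the intersection of $F_j$ with either answer is determined by the other blocks and by randomness independent of $\theta$.

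By (1), the other blocks have affinity at least $1-\gamma^2/72$ under $\theta_0$ and $\theta_j$. Their total variation distance is therefore at most $\gamma/6$, and the $j$th summand of (9) is at least $\mathbb P_{\theta_0}(F_j)-\gamma/6$.

Under $\theta_0$, the tosses are merely private randomness for the player. The drawn clause is thus violated with probability at least $\gamma$, and then some $F_j$ occurs. It follows that $W^\star\le-\gamma+3\gamma/6=-\gamma/2$.

**The case of a tape.** Let $k_j$ be the least positive integer with $k_j|\langle u_j,\ell_{\bar f_j}\rangle|\ge1/2$. Put $k_j=\infty$ if no such integer exists or if $\bar f_j$ is not mild.

*Writing.* The variables are assigned in order, as before. If $x_j=0$, nothing is tossed. If $x_j=1$, the process tosses $f_j$ until it sees heads or has seen $k_j$ tails. It aborts with zero payoff if tails occurs when $\bar f_j$ is not mild, or if the block is unfinished after $n^8$ tosses.

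If there is no abort, let $X\in\mathbb R^U$ be the sum of the vectors $\ell_f$ of all observed outcomes. When $x_j=1$, the stopping rule makes block $j$ contribute at least $1/2$ in magnitude to $\langle u_j,X\rangle$. By (T3), the other blocks contribute at most $1/n$ in total. Therefore
$$x_j=0\ \Rightarrow\ |\langle u_j,X\rangle|\le\tfrac1n,\qquad x_j=1\ \Rightarrow\ |\langle u_j,X\rangle|\ge\tfrac12-\tfrac1n.\tag{10}$$
Besides its position in the procedure and the last outcome, the state tracks only $Y=\sum_{\theta\in U}X(\theta)$.

*Reading.* Put $\Lambda=193L$ and $\kappa=n^{-15}$. The process draws a uniform clause. The agent either quits with zero payoff or names a literal of the clause, say on variable $x_j$.

In the latter case, it must report a number $\xi(\theta)\in[-\Lambda,\Lambda]$ for each $\theta\in U$ in turn. That report adds $-e^{-\xi(\theta)}$ to $r_\theta$ and adds $1-\xi(\theta)$ to $r_{\theta_0}$. The state accumulates $\langle u_j,\xi\rangle$ and finally reads the bit $\mathbf 1[|\langle u_j,\xi\rangle|\ge1/4]$. The process then adds $Y$ to $r_{\theta_0}$, together with a bonus $\kappa$ if this bit makes the named literal true.

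*Precision.* Restrict reports to multiples of $n^{-40}$. Round the increments of $Y$, the entries of $u_j$ and the payoffs $e^{-\xi}$ to the same grid. There are at most $n^9$ tosses, and $e^\Lambda=n^{O(1)}$. So the numbers of states and actions, the horizon and the payoffs are all polynomially bounded. Rounding changes the total payoff by at most $2n^{-31}$, and changes the accumulated inner product by at most $1/n$.

*The objective.* For $\theta\in U$, a trajectory that reaches the reading phase has probability under $\theta$ equal to $e^{X(\theta)}$ times its probability under $\theta_0$. With $\psi(y)=e^y-1-y\ge0$, every policy therefore satisfies
$$W^\pi=\mathbb E^\pi_{\theta_0}\Big[\mathbf 1[\text{reports}]\Big(\kappa\,\mathbf 1[\text{bonus}]-\sum_{\theta\in U}\psi\big(X(\theta)-\xi(\theta)\big)\Big)\Big]\pm2n^{-31}.\tag{11}$$

*Losing formulas.* Suppose the bonus is earned for a false literal. By (10), $|\langle u_j,X-\xi\rangle|\ge1/10$, so (T3) gives $\|X-\xi\|_\infty\ge n^{-7}/10$. The function $\psi$ increases away from zero and satisfies $\psi(y)\ge y^2/3$ on $[-1,1]$. The penalty in (11) is thus at least $n^{-14}/300\ge\kappa$.

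The integrand in (11) is consequently at most $\kappa$, and it is nonpositive unless the clause is satisfied. Under $\theta_0$, the tosses are again private randomness, and the player's strategy can be continued arbitrarily after an abort. Hence
$$W^\star\le\kappa(1-\gamma)+2n^{-31}\le\kappa(1-7\gamma/8).$$

*Winnable formulas.* The agent follows a winning strategy that ignores the tosses. It quits if $\|X\|_\infty>\Lambda$. Otherwise it names a true literal and reports $X$ rounded to the grid. By (10) it earns the bonus, and its penalty is at most $n^{-79}$. By (T1), the probability of an abort under $\theta_0$ is at most $\gamma/16+ne^{-n}$.

It remains to bound the probability of quitting. Fix $\theta\in U$. A change of measure gives $\mathbb E_{\theta_0}[e^{X(\theta)};\text{ no abort}]\le1$.

For the lower tail, consider a block with coin $f=f_j$. Put $\rho=f(\theta_0)$ and $g=g(\rho,f(\theta))$, so that $g=\rho\,b(f,\theta)\le\rho/50$. Define
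$$a_1=\frac{\rho^2}{f(\theta)}\ge\frac\rho2,\qquad a_0=\begin{cases}\bar f(\theta_0)^2/\bar f(\theta)&\text{if }\bar f\text{ is mild},\\0&\text{otherwise.}\end{cases}$$
For $x,y\ge0$, the expression $2x-y+3(x-y)^2/(x+y)$ is nonnegative. It is at least $x^2/y$ when $y\ge x/2>0$. Summing over heads and tails gives $a_0+a_1\le1+12g$, and hence $1-a_0\ge a_1-12g\ge\rho/4$. If $X_j$ is the contribution of this block to $X$, then
$$\mathbb E_{\theta_0}\big[e^{-X_j(\theta)};\text{ block finishes}\big]\le a_1\sum_{0\le i<k_j}a_0^i+a_0^{k_j}\le\max\Big\{1,\frac{a_1}{1-a_0}\Big\}\le1+48\,b(f,\theta).$$
The blocks are independent given the assignment, so (T2) yields $\mathbb E_{\theta_0}[e^{-X(\theta)};\text{ no abort}]\le e^{192L}$.

By Markov's inequality and a union bound over $U$, the agent quits with probability at most $2ne^{-L}$. Aborting and quitting together have probability at most $\gamma/8$. Equation (11) now gives
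$$W^\star\ge\kappa(1-\gamma/4).$$

**Conclusion.** In both cases the gap is at least $n^{-17}$. Apply Lemma 1 with a sufficiently large absolute constant $c$, and let $v$ correspond to the midpoint of the gap. The star, or the rounded data of the tape, has polynomial description length and does not depend on the formula. Hard-wiring it into the construction gives the required circuit. ∎

### B.5 Proof of Theorem 1

We use the quasi-linear PCP theorem (Dinur, 2007). It provides a constant $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $m\log^{O(1)}m$ clauses and variables. Satisfiable formulas remain satisfiable. Unsatisfiable formulas are mapped to formulas in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

By Proposition 3, $\mathcal M$ has a $(d,\gamma_0)$-star or tape for
$$d=\Big\lfloor c_1\max\Big\{\frac{\mu k}{\log^2n},\ \frac{\sqrt k}{\log n}\Big\}\Big\rfloor,$$
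whenever $d\geq1$, where $c_1>0$ is a small absolute constant. Compose the PCP map, Proposition 4 and the planning circuit, letting the player set every variable. This decides satisfiability for $m=\lfloor d/\log^{O(1)}n\rfloor$ clauses, using $n^{O(1)}$ gates besides the planner.

If $m\ge\log^2n$, Assumption 2 forces the planner to have size $2^{\Omega(m)}$. Otherwise the claimed bound is trivial for a sufficiently large $C'$. ∎

### B.6 Proof of Theorem 2

Proposition 2 shows that (3) implies (1) and (2). Theorem 1 shows that (1) implies (3).

Assume (2), and take $\mathcal M\in\mathfrak M$ of size $n$. Let $\mathcal M^\circ$ be the two-state rewiring, of size and horizon $n^C$, in which the agent may toss any coin or idle at each step. It belongs to $\mathfrak M$, so it has a cover of quasi-polynomial size.

A randomized policy in $\mathcal M^\circ$ can simulate any policy in any instance produced by Proposition 4, with the same posteriors. This one cover therefore covers all of those instances. Hard-wiring its rounded version into Algorithm 1 solves them with a circuit of quasi-polynomial size. The proof of Theorem 1 uses only these instances, so $\mathcal I_{\rm c}(\mathcal M)\le\log^{O(1)}n$. This proves (3).

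For the last claim, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir, 1992). Represent the verifier's coins by chance variables and the prover's messages by player variables. Encode the verifier's final computation as a 3-CNF formula, using further player variables placed last. With $m$ clauses and $d$ variables, the resulting stochastic formula is winnable on yes-instances and $1/(2m)$-losing on no-instances.

Take $k$ to be a sufficiently large constant times $(m+d)^7$, and choose $\mathcal M\in\mathfrak M$ of size $k^{O(1)}$ with $\mathcal I_{\rm c}\ge k$. By Proposition 3, it has a $(d,1/(2m))$-star or tape. Proposition 4 completes the reduction. ∎

## Appendix C: An Unknown Threshold on a Line

Let $\Theta=\{1,\dots,K\}$ with the uniform prior and $K\ge10$. Consider BAMDPs built from the coins
$$f_j(\theta)=\tfrac12+\delta\,\mathbf 1[\theta\ge j],\qquad j=2,\dots,K,$$
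and their complements, where $0<\delta\le1/4$. No observation eliminates a hypothesis, so $\mathcal I=\infty$. Both $|\Theta|$ and $|\mathcal F|$ can grow polynomially with $n$, and most coins fail to separate any given pair of neighboring hypotheses.

### C.1 Strong Signals Are Tractable

Let $\delta=1/4$. Then $g(f(\theta_0),f(\theta))$ equals $1/30$ if the threshold of $f$ separates $\theta$ from $\theta_0$, and equals zero otherwise.

In a $(2,1)$-star, each of the four coins would have to separate its own hypothesis from $\theta_0$ and no other coin's. Two of the thresholds lie on the same side of $\theta_0$. Any hypothesis separated by the farther one is also separated by the nearer one, so no such star exists. There is no tape either: (T2) forces its coins to be constant on $U$, which contradicts (T3).

By Propositions 3 and 2, every BAMDP built from these coins has $\mathcal I_{\rm c}=O(\log^2n)$ and can be solved in time $n^{O(\log^2n)}$.

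### C.2 Weak Signals Are PSPACE-Hard

Let $\delta=1/K$, $\theta_0=1$ and $U=\Theta$. Every coin is mild, and $b(f_j,\theta)\le2/K^2$. With $e_j$ the standard basis vectors, set
$$u_j=\frac{e_j-e_{j-1}}{\ln(1+2/K)}.$$
These vectors satisfy (T3) with all cross terms equal to zero. Hence $f_2,\dots,f_K$ form a $(K-1,\gamma)$-tape for every $\gamma$. By Proposition 4 and the encoding in Appendix B.6, planning over this family is PSPACE-hard.
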